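# Guard Sampling: The Screening Effort Needed for Valid Count Intervals over Overlapping Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Detector-based sampling estimates object counts in many regions from a few human labels, but its confidence intervals often miss the truth. We determine how much screening is needed to guarantee coverage when counts are arbitrary non-negative numbers and coverage is averaged over regions and trials, as in the evaluation of DISCount. Let $p(s)$ be the fraction of regions that contain unit $s$. For every pattern of overlap, the smallest fixed label budget that permits finite intervals with average coverage $1-\alpha$ is
$$d_\alpha=\sum_s \frac{p(s)}{p(s)+\alpha},$$
to within the size of the largest region. The lower bound holds for all adaptive, randomized methods. The upper bound comes from a design that ignores the detector. When regions are small compared with $d_\alpha$, even a perfect detector reduces the expected number of labels by at most a factor $e+o(1)$, and this constant is sharp. A conformal audit with at most $1.3\,d_\alpha/(1-\alpha)$ expected labels makes any given intervals valid. Finally, for fixed $\alpha\le 1/8$, we construct an example with $k$ regions where any valid intervals computed from a DISCount sample are $\Omega(k^{1/4})$ times longer on average than audited intervals at the same budget.

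## 1 Introduction

A common way to count objects in a large image collection is to run a detector everywhere and have a person screen a small sample. The $k$-DISCount estimator of Perez, Maji and Sheldon [1] turns one such sample into counts for many overlapping regions, such as cumulative bird counts for every day of a season. Its confidence intervals tell the user when to stop. In the experiments of [1], however, nominal 95% intervals reach only about 80% coverage. The authors suggest the bootstrap or importance-sampling diagnostics as remedies.

For one region, no remedy can guarantee coverage without screening almost everything, because any unscreened image might hide a large count. But [1] measures coverage as an average over domains, regions and trials. To spoil that average, missed objects must be present in many regions, and random screening then has a chance to find them. The number of labels this takes depends on the overlap, since one image shared by many regions can spoil them all.

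We make four contributions. First, we find the smallest fixed budget for valid finite intervals, to within the effort of screening one region. A single set of sampling probabilities attains it for every detector and every assignment of screening costs. Second, we bound the expected effort on each individual data set from below. The bound has the sharp leading constant $1/e$ when regions are small compared with the budget. Third, we show that auditing whole regions, which repairs any intervals, has expected cost at most $1.3\,d_\alpha/(1-\alpha)$. Fourth, we give an example in which the DISCount sampling design forces long intervals, however the sample is analyzed.

For idealized versions of the two tasks in [1], the consequences differ greatly. Guaranteeing 95% average coverage takes between 3.5% and 4.0% of the days in the bird task, and more than 78% of the tiles in the building task.

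## 2 Related Work

IS-Count [2] and DISCount [1] use importance sampling to count from few labels. Active measurement [3] also updates the detector during screening, and prediction-powered inference [4] corrects model predictions for general estimands. Finite-sample intervals for means generally assume a known range [5], as does recent minimax theory for finite-population totals [6]. Bahadur and Savage [7] showed that some such assumption is needed for a single mean. Barber [8] discusses the same obstruction in regression.

Average coverage is an established relaxation in nonparametric regression and empirical Bayes inference [9, 10], where it is usually studied with Gaussian noise. Here the counts are fixed and unrestricted, and the method chooses what to observe.

The closest work concerns tolerance limits [11] and conformal prediction [12, 13], including its versions for surveys [14] and grouped data [15]. The classical rank argument shows that the maximum of $n$ exchangeable observations is exceeded by one of $m$ further observations with probability at most $m/(n+m)$. Our audit is split conformal prediction applied to regions, and its validity is known. What we add is the optimal design for overlapping regions and lower bounds against all adaptive methods. We are not aware of earlier results of either kind.

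Several proof ideas are borrowed. Ramsey's theorem was used to reduce algorithms to order-based ones by Moran, Snir and Manber [16], and for randomized stopping rules by Correa et al. [17]. Our fixed-budget design uses pivotal sampling, also called dependent rounding [18, 19]. The design that attains $1/e$ is the negative-exponential rule from election auditing [20]. The fourth-root example adapts the mixture argument for honest confidence sets [21].

## 3 Guard Sampling

Let $\Omega$ be a finite set of units, with unknown counts $f(s)\ge0$ and known detector counts $g(s)>0$. Write $F(A)$ and $G(A)$ for their sums over $A$. Screening $s$ reveals $f(s)$ and takes a known effort $c(s)>0$. Taking $c\equiv1$ counts labels. For other functions $y$ on $\Omega$, write $y(A)=\sum_{s\in A}y(s)$.

The nonempty regions $S_1,\dots,S_k$ cover $\Omega$ and may overlap in any way. Let $S$ be a uniformly random region, independent of everything else.

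A *method* knows $g$, $c$ and the regions. It screens units one at a time, using random coins and the labels seen so far. After screening a set $Q$, it stops and reports finite intervals $[L_i,U_i]$. It is **valid at level $\alpha\in(0,1)$** if
$$\frac1k\sum_{i=1}^k\Pr\big[F(S_i)\notin[L_i,U_i]\big]\le\alpha\qquad\text{for every }f.$$
Let $n^*(\alpha)$ be the smallest $n$ for which some valid method always has $c(Q)\le n$.

For $\alpha>0$, define
$$p(s)=\Pr[s\in S],\qquad u(s)=\frac{p(s)}{p(s)+\alpha},$$
$$d_\alpha=\sum_{s\in\Omega} c(s)u(s),\qquad \Delta_\alpha=\max_i\sum_{s\in S_i}c(s)\big(1-u(s)\big).$$
We will often use the identity
$$p(s)\big(1-u(s)\big)=\alpha\,u(s).\tag{1}$$

All proofs are in the appendix.

### 3.1 Fixed Budgets

**Guard sampling.** Screen each unit with probability $u(s)$, using pivotal sampling to control the total effort (§A.1). Let $\hat b$ be the largest importance weight $f(s)/g(s)$ observed, or $0$ if nothing is screened. Report $[0,\hat b\,G(S_i)]$ for region $i$.

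**Claim 1.** *For every family of regions, every detector and every $\alpha\in(0,1)$,*
$$d_\alpha-\Delta_\alpha\;\le\; n^*(\alpha)\;<\;d_\alpha+\max_s c(s).$$
*Guard sampling satisfies the upper bound. The lower bound holds even if validity is required only for integer counts.*

The term $\Delta_\alpha$ is the largest expected effort that guard sampling leaves undone in any one region. In particular, it is less than $\max_i c(S_i)$. By (1), the *average* of this undone effort over regions is exactly $\alpha d_\alpha$. If the largest is at most $K$ times the average, Claim 1 gives
$$n^*(\alpha)\ge(1-K\alpha)\,d_\alpha .$$

The probabilities $u(s)$ involve neither $g$ nor $c$. This differs from variance-optimal allocation, which favors units that are cheap or have high predicted counts. Adaptive screening can save at most $\Delta_\alpha+\max_s c(s)$.

The lower bound can hold with equality. For $k$ disjoint regions of $m$ units each and $c\equiv1$,
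$$n^*(\alpha)=d_\alpha-\Delta_\alpha=\frac{(1-\alpha)km}{1+\alpha k}\tag{2}$$
whenever $(1-\alpha)k/(1+\alpha k)$ is an integer.

**Very unequal regions.** If a few regions are enormous, $\Delta_\alpha$ can be comparable to $d_\alpha$. Setting those regions aside gives a characterization with no balance condition, at the price of constant factors.

**Claim 2.** *Let $\alpha<1/2$, and let $\lambda$ be the $(\lfloor\alpha k\rfloor+1)$-th largest of the efforts $c(S_i)$. Put $p'(s)=\Pr[s\in S,\ c(S)\le\lambda]$ and $d'=\sum_s c(s)\,p'(s)/(p'(s)+\alpha)$. Then*
$$n^*(\alpha/2)\ge d'/3\qquad\text{and}\qquad n^*(2\alpha)< d'+\max_s c(s).$$

### 3.2 Accurate Detectors

The lower bound in Claim 1 uses counts that grow very quickly. One might hope that a method could stop much earlier when the labels agree with the detector. The next result limits this saving on every data set, including $f_0=g$. Its hard instances need only exceed $f_0$ by the precision the method claims.

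**Claim 3.** *Fix counts $f_0$, with totals $F_0$, and fix $M>0$. Suppose a method has average miscoverage at most $\alpha$ on every function $f_0+M\mathbb 1_B$, $B\subseteq\Omega$. Suppose also that on $f_0$, with probability at least $\gamma>0$, it reports $U_i<F_0(S_i)+M$ for all $i$. Then, with $a=\alpha/\gamma$,*
$$\mathbb E_{f_0}\,c(Q)\ge\gamma\Big(d_a/e-\sqrt{2d_a\Delta_a/e}\Big).$$
*In particular, every valid method satisfies*
$$\mathbb E_{f_0}\,c(Q)\ge d_\alpha/e-\sqrt{2d_\alpha\Delta_\alpha/e}\qquad\text{for every }f_0.$$
*Conversely, for each $f_0$ there is a valid method with $\mathbb E_{f_0}\,c(Q)\le\big(1+\max_s p(s)/\alpha\big)\,d_\alpha/e$.*

The last two bounds agree to first order when $\Delta_\alpha=o(d_\alpha)$ and $\max_s p(s)=o(\alpha)$. This happens, for example, for equal disjoint regions with $\alpha\to0$ and $\alpha k\to\infty$. Claim 3 allows any stopping rule.

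### 3.3 Short Intervals

Guard sampling alone gives long intervals. There are two ways to get useful ones.

**Replacing a known bound.** Suppose that for each $b\ge0$ we have a procedure with miscoverage at most $\alpha'$ whenever $f\le bg$. One example is $k$-DISCount with Hoeffding intervals. Draw a guard sample, and then run the procedure for $b=\hat b$, with fresh coins, on the truncated counts $\min(f,\hat b g)$. The result is valid at level $\alpha+\alpha'$ (§A.1). Moreover, $\hat b$ never exceeds the best true bound $\max_s f(s)/g(s)$.

**Auditing regions.** Start from any intervals $[L_i,U_i]$ and any scales $\sigma_i>0$, for instance those of $k$-DISCount. Define the scores
$$R_i=\max\{L_i-F(S_i),\ F(S_i)-U_i\}/\sigma_i .$$
Draw $J$ regions independently and uniformly, and screen them completely. Let $\hat t$ be the $r$-th largest of their scores, where $r=\lfloor\alpha(J+1)\rfloor$. Report $[L_i-\hat t\sigma_i,\ U_i+\hat t\sigma_i]$, which may be empty if $\hat t<0$.

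**Claim 4.** *For any integer $J\ge1/\alpha-1$, the audited intervals are valid at level $\alpha$. The audit has expected effort at most*
$$1.3\,\max(1,\alpha J)\,\frac{d_\alpha}{1-\alpha}.$$
*Given that the initial intervals miss a fraction $\beta$ of the regions, the audit widens them with probability $\Pr[\mathrm{Binomial}(J,\beta)\ge r]$.*

For $J=\lceil1/\alpha\rceil-1$, the expected effort is at most $1.3\,d_\alpha/(1-\alpha)$ and the widening probability is at most $\beta/\alpha$. Suppose $\Delta_\alpha$ is small compared with $d_\alpha$. Then an effort of order $d_\alpha$ is needed to obtain any valid finite intervals. An added effort of the same order is enough to make any method valid, and it rarely widens intervals that already miss much less than an $\alpha$ fraction of the regions.

## 4 Example Setup

We evaluate the bounds on three layouts with $c\equiv1$. The first two idealize the tasks of [1]. All numbers come from formulas, and no experiments were run.

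### 4.1 Cumulative Bird Counts

There are $\ell$ seasons of $T$ days, and the regions are the $T$ prefixes of each season. The study in [1] has about $\ell=240$ station-years. Within a season, $p$ takes the values $j/(\ell T)$ for $j=1,\dots,T$. Hence, as $T\to\infty$,
$$\frac{d_\alpha}{|\Omega|}\to\varphi=1-\alpha\ell\ln\Big(1+\frac1{\alpha\ell}\Big),\qquad\frac{\Delta_\alpha}{|\Omega|}\to\frac{1-\varphi}{\ell}.$$

### 4.2 Cumulative Building Counts

There are seven equal annuli, and region $i$ is the union of the first $i$. Here
$$\frac{d_\alpha}{|\Omega|}=\frac17\sum_{j=1}^7\frac{j}{j+7\alpha},\qquad\Delta_\alpha=|\Omega|-d_\alpha .$$

### 4.3 A Calibrated but Noisy Detector

There are $k$ disjoint regions of $m$ units, and $g\equiv1$. We measure interval length when the counts $f(s)$ are independent and uniform on $\{0,2\}$. Validity is still required for every fixed $f$.

## 5 Results

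**Averaging over many seasons makes validity affordable.** The table gives the bounds of Claim 1 for 95% coverage, as fractions of all units. It uses the limit $T\to\infty$ for birds and omits the rounding term of one unit.

| Coverage averaged over | Necessary | Sufficient |
|---|---|---|
| Buildings, 7 nested regions | 78.2% | 89.2% |
| Birds, 1 season | 69.5% | 84.8% |
| Birds, 20 seasons | 27.2% | 30.7% |
| Birds, 240 seasons | 3.5% | 4.0% |

In the last row, an audit of 19 random prefixes screens at most about 9.5 seasons' worth of days in expectation, or 4.0% of the collection. It gives the intervals of [1] guaranteed 95% average coverage.

**Reanalyzing the DISCount sample may not restore coverage.** Consider any finite intervals computed from $n$ independent draws proportional to $g$. For every $B\subseteq\Omega$, their worst-case average miscoverage is at least
$$\Pr[S\cap B\ne\emptyset]\,\big(1-G(B)/G(\Omega)\big)^n\tag{3}$$
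(§A.4). Within one season, the first day $s$ lies in every prefix. The guaranteed coverage is therefore at most $n\,g(s)/G(\Omega)$. This applies to the bootstrap and to any diagnostic correction that returns finite intervals.

**Changing the design can shorten intervals polynomially.** In the layout of §4.3, the DISCount design is uniform, so no unit is neglected. Even so, it spreads labels too thinly to verify that regional errors are small.

**Claim 5.** *In the layout of §4.3, let $\alpha\le1/8$ and $\sqrt k/2\le n\le m\sqrt k/256$. Any valid method that uses only $n$ independent draws proportional to $g$ has expected average interval length at least*
$$\frac{m\,k^{1/4}}{12\sqrt n}.$$
*An audit of the detector counts is valid, uses at most $m/\alpha$ labels, and has expected length at most $2\sqrt{2m\ln(2/\alpha)}$.*

Fix $\alpha$, and take $k$ large and $m\ge\sqrt k$. At the common budget $n=\lceil m/\alpha\rceil$, the two lengths differ by a factor $\Omega(k^{1/4})$. The DISCount design needs $\Omega(\sqrt k)$ times as many labels to match the audit.

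## 6 Discussion and Conclusion

The detector can make count estimates precise, but the fixed budget needed for average coverage depends only on the regions and the screening costs. Up to the effort of one region, the overlap matters only through the frequencies $p(s)$.

Our guarantees are averages over regions and over the method's coins. They do not certify any particular region. For very unequal regions, the characterization holds only up to constant factors in both effort and level. The lower bounds of Claims 1–3 also need room to hide a count as large as the claimed precision. If a known cap on each unit's count is much smaller than the desired interval length, fewer labels may suffice. We have not determined the optimal effort in that regime.

## A Derivations

### A.1 Guard Sampling

**Proof of Claim 1, upper bound.** We first construct the sample. Start with the vector $x=u$. While two coordinates $s,t$ are fractional, consider the line through $x$ that increases $x(s)$ at rate $1/c(s)$ and decreases $x(t)$ at rate $1/c(t)$. Move to one of the two endpoints of this line in $[0,1]^\Omega$, choosing the probabilities so that the move has mean zero. Each move makes a further coordinate integral and preserves $\sum_s c(s)x(s)$.

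If one fractional coordinate $s$ remains, set it to $1$ with probability $x(s)$ and to $0$ otherwise. Let $Q=\{s:x(s)=1\}$. Then $c(Q)<d_\alpha+\max_s c(s)$.

Fix $B\subseteq\Omega$. Along each line used above, $\prod_{s\in B}(1-x(s))$ is either affine or a non-negative multiple of the product of an increasing and a decreasing affine function. It is therefore concave along the line, and its expectation never increases. Hence
$$\Pr[Q\cap B=\emptyset]\le\prod_{s\in B}\big(1-u(s)\big).$$

Now fix $f$ and list the units as $s_1,s_2,\dots$ in non-increasing order of $f/g$. If $f(s_j)>\hat b\,g(s_j)$, then none of $s_1,\dots,s_j$ was screened. A union bound and (1) give
$$\begin{aligned}\Pr\big[\exists s\in S: f(s)>\hat b\,g(s)\big]
&\le\sum_j p(s_j)\prod_{l\le j}\big(1-u(s_l)\big)\\
&=\alpha\sum_j u(s_j)\prod_{l<j}\big(1-u(s_l)\big)\;\le\;\alpha.\end{aligned}\tag{4}$$
The last sum telescopes to $1-\prod_s(1-u(s))$. Outside the event in (4), $F(S)\le\hat b\,G(S)$. ∎

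Inequality (4) also justifies the truncation in §3.3. Given the guard sample, the truncated counts are a fixed function bounded by $\hat b g$, so the procedure misses their total over $S$ with probability at most $\alpha'$. That total equals $F(S)$ outside the event in (4).

### A.2 The Lower Bound for Fixed Budgets

For a positive function $y$ on $\Omega$ and a set $A\subseteq\Omega$, define
$$\phi_y(A)=\mathbb E\left[\frac{y(S\setminus A)}{y(S\cup A)}\right].$$

**Proof of Claim 1, lower bound.** Take
$$y(s)=\frac{c(s)}{p(s)+\alpha}=\frac{c(s)(1-u(s))}{\alpha}.$$
For every $A$,
$$\mathbb E\,y(S\setminus A)=\sum_{s\notin A}c(s)u(s)=d_\alpha-c(A)+\alpha\,y(A).$$
Also $y(S\cup A)\le y(A)+\Delta_\alpha/\alpha$. Therefore
$$\phi_y(A)\ge\frac{d_\alpha-c(A)+\alpha\,y(A)}{\Delta_\alpha/\alpha+y(A)}.\tag{5}$$
If $c(A)<d_\alpha-\Delta_\alpha$, the right side is strictly greater than $\alpha$. Lemma 1 below then rules out every budget smaller than $d_\alpha-\Delta_\alpha$. ∎

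**Lemma 1.** *Suppose a method is valid at level $\alpha$ for all integer counts and always has $c(Q)\le n$. Then, for every positive $y$, some set $A$ with $c(A)\le n$ has $\phi_y(A)\le\alpha$.*

**Proof.** Let $N=|\Omega|$ and fix $\epsilon>0$. With its coins fixed, a method that screens exactly $A$ on $f$ has the same run on every function that agrees with $f$ on $A$. So the probability of $Q=A$, and the law of the output on that event, depend only on $v=f|_A$. Call that probability $q(A,v)$.

*Step 1: the screened set depends only on order.* For each set $A$ and each linear order $\prec$ on $A$, color the $|A|$-element subsets of $\mathbb N$ by $\lfloor q(A,v)/\epsilon\rfloor$. Here $v$ assigns the elements of the subset to $A$ in increasing order along $\prec$.

The infinite Ramsey theorem states that, for any finite coloring of the $j$-element subsets of an infinite set, some infinite subset has all of its $j$-element subsets of one color. Apply it in turn to our finitely many colorings. We obtain an infinite set $H\subseteq\mathbb N$ and numbers $\bar q(A,\prec)$ such that
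$$|q(A,v)-\bar q(A,\prec_v)|\le\epsilon\qquad\text{for every injective }v:A\to H,$$
where $\prec_v$ is the order induced by $v$.

*Step 2: an unseen larger value is not covered.* Choose $h_1<\dots<h_N$ in $H$ recursively. Take $h_j$ so large that, for every $A$ and every $v:A\to\{h_1,\dots,h_{j-1}\}$,
$$\Pr_v\big[Q=A,\ \max_iU_i\ge h_j\big]\le\epsilon .$$
This is possible because there are finitely many such pairs $(A,v)$ and the intervals are finite.

*Step 3: a weighted random order.* Give each unit $s$ an independent exponential clock of rate $y(s)$. Define $f$ by assigning $h_N,h_{N-1},\dots,h_1$ to the units in the order in which their clocks ring. Let $\prec_A$ be the order that $f$ induces on $A$.

Let $E_{A,i}$ be the event that the first clock in $S_i\cup A$ belongs to $S_i\setminus A$. It has probability $y(S_i\setminus A)/y(S_i\cup A)$. By memorylessness, the first ringing time in $A$ is independent of the order in which the clocks of $A$ ring. The clocks outside $A$ are independent of both. Hence $E_{A,i}$ is independent of $\prec_A$.

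On $E_{A,i}$, some unit of $S_i$ has a value $h_j$ larger than all values on $A$, and $F(S_i)\ge h_j$. Steps 1 and 2 then give
$$\Pr\big[Q=A,\ F(S_i)>U_i\mid f\big]\ge q(A,f|_A)-\epsilon\ge\bar q(A,\prec_A)-2\epsilon .$$
Average over $f$ and $i$, and sum over $A$. Validity, the independence just noted, and Step 1 yield
$$\alpha\ge\sum_A\phi_y(A)\big(\mathbb E\,\bar q(A,\prec_A)-2\epsilon\big)\ge\sum_A\phi_y(A)\Pr[Q=A]-3\epsilon\,2^N .$$
The last sum is at least $\min_{c(A)\le n}\phi_y(A)$, which does not depend on $\epsilon$. Let $\epsilon\to0$. ∎

**Proof of (2).** Here $d_\alpha=km/(1+\alpha k)$ and $\Delta_\alpha=\alpha d_\alpha$, so Claim 1 gives the lower bound.

For the upper bound, screen $J=(1-\alpha)k/(1+\alpha k)$ regions chosen uniformly without replacement, and report their exact counts. For every other region, report the interval from $0$ to the largest of these counts. By exchangeability, the average miscoverage is at most
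$$\frac{k-J}{k}\cdot\frac1{J+1}=\alpha .\qquad∎$$

### A.3 Very Unequal Regions

**Proof of Claim 2.** Call a region *small* if $c(S_i)\le\lambda$. At most $\alpha k$ regions are not small.

Run guard sampling with $p'$ in place of $p$. The calculation (4) bounds the probability that $S$ is small and missed by $\alpha$. The total miscoverage is thus at most $2\alpha$, which proves the upper bound.

For the lower bound, first take $y=c/(p'+\alpha)$ and keep only the small regions in the expectation defining $\phi_y$. Each has $y(S_i)\le\lambda/\alpha$. So (5) holds with $d'$ and $\lambda$ in place of $d_\alpha$ and $\Delta_\alpha$, and Lemma 1 gives $n^*(\alpha)\ge d'-\lambda$.

Next take $y=c$. More than $\alpha k$ regions have $c(S_i)\ge\lambda$. If $c(A)\le\lambda/2$, each of them satisfies
$$\frac{c(S_i\setminus A)}{c(S_i\cup A)}=1-\frac{c(A)}{c(S_i\cup A)}\ge\frac12 .$$
Thus $\phi_c(A)>\alpha/2$, and Lemma 1 gives $n^*(\alpha/2)\ge\lambda/2$.

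Since $n^*$ is non-increasing, $d'\le n^*(\alpha)+\lambda\le3\,n^*(\alpha/2)$. ∎

### A.4 Accurate Detectors

**Proof of Claim 3.** Run the method on $f_0$, and let $\mathcal E$ be the event that $U_i<F_0(S_i)+M$ for all $i$. If $Q\cap B=\emptyset$, the run on $f_0+M\mathbb 1_B$ with the same coins is identical. On $\mathcal E$, that run misses every region that meets $B$. Therefore
$$\Pr[\mathcal E,\ Q\cap B=\emptyset,\ S\cap B\ne\emptyset]\le\alpha\qquad\text{for every }B.\tag{6}$$

Condition on $\mathcal E$. The probability in (6) becomes at most $a$, and it suffices to show that the conditional expected effort is at least $d_a/e-\sqrt{2d_a\Delta_a/e}$. In the following calculation, all expectations are conditional on $\mathcal E$, and $u=p/(p+a)$.

Fix $\eta\in(0,1)$ and put $\theta=(1-\eta)/e$. Define the set of neglected units and its weight:
$$A=\{s:\Pr[s\in Q]<\theta u(s)\},\qquad D=\sum_{s\in A}c(s)u(s).$$
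We will show that
$$\theta D\le\Delta_a/(2\eta).\tag{7}$$
We may assume $D>0$. With $\rho=\Delta_a/(\theta D)$, inequality (7) says $\rho\ge2\eta$, so we may also assume $\rho<2$.

Let $y(s)=c(s)(1-u(s))/(\theta D)$ on $A$, and $y(s)=0$ elsewhere. Then $y(S_i)\le\rho$ for all $i$. Form $B$ by including each $s$ independently with probability $1-e^{-y(s)}$. Average the conditional version of (6) over $B$, and use $1-e^{-x}\ge x(1-\rho/2)$ on $[0,\rho]$ together with (1). This gives
$$a\ge\mathbb E\Big[e^{-y(Q)}\big(1-e^{-y(S\setminus Q)}\big)\Big]\ge\Big(1-\frac\rho2\Big)\frac a\theta\;\mathbb E\big[Ve^{-y(Q)}\big],\tag{8}$$
where $V=D^{-1}\sum_{s\in A\setminus Q}c(s)u(s)\in[0,1]$.

Put $\bar u=D^{-1}\sum_{s\in A}c(s)u(s)^2$. The definition of $A$ gives
$$\mathbb EV\ge v_0:=1-\theta\bar u,\qquad\mathbb E\,y(Q)\le1-\bar u .$$
Apply Jensen's inequality under the measure with density $V/\mathbb EV$, and use $V\le1$:
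$$\mathbb E\big[Ve^{-y(Q)}\big]\ge\mathbb EV\cdot\exp\Big(-\frac{\mathbb E[V\,y(Q)]}{\mathbb EV}\Big)\ge v_0\exp\Big(-\frac{1-\bar u}{v_0}\Big).$$
Since $\ln v_0\ge1-1/v_0$, the logarithm of the right side is at least $1-(2-\bar u)/v_0$. This is at least $-1$, because $\theta\le1/2$ implies $2-\bar u\le2v_0$.

So (8) gives $1-\rho/2\le e\theta=1-\eta$, which proves (7). It follows that
$$\mathbb E\,c(Q)\ge\theta(d_a-D)\ge\frac{d_a}e-\frac{\eta\,d_a}e-\frac{\Delta_a}{2\eta}.$$
Take $\eta=\sqrt{e\Delta_a/(2d_a)}$. If this value is at least $1$, the claimed bound is negative and holds trivially. This proves the first statement.

A valid method has finite intervals, so $\Pr[\mathcal E]\to1$ as $M\to\infty$. The second statement follows because $d_a$ and $\Delta_a$ are continuous in $a$.

For the converse, screen each $s$ independently with probability $1-e^{-p(s)/(e\alpha)}$. If all labels agree with $f_0$, report the single points $F_0(S_i)$. Otherwise screen everything and report the exact counts. With $B=\{s:f(s)\ne f_0(s)\}$, the miscoverage is at most
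$$p(B)\,e^{-p(B)/(e\alpha)}\le\alpha .$$
The expected effort on $f_0$ is at most $\sum_s c(s)p(s)/(e\alpha)$. Finally, $p/\alpha=(1+p/\alpha)\,p/(p+\alpha)$, which gives the stated bound. ∎

To obtain (3), apply (6) with $\alpha$ equal to the method's worst-case miscoverage, and let $M\to\infty$. For the DISCount design, $\Pr[Q\cap B=\emptyset]=(1-G(B)/G(\Omega))^n$.

### A.5 Audits

**Proof of Claim 4.** The assumption on $J$ gives $1\le r\le J$. Condition on the initial intervals and scales. The score of $S$ and the $J$ audited scores are then independent and identically distributed.

The region $S$ is missed exactly when its score exceeds $\hat t$. In that case at most $r-1$ of the other scores are at least as large as its own. At most $r$ of any $J+1$ numbers have this property, so the miscoverage is at most $r/(J+1)\le\alpha$.

The intervals are widened exactly when at least $r$ audited scores are positive. This gives the binomial probability.

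It remains to bound the effort. Unit $s$ is screened with probability $1-(1-p)^J$, where $p=p(s)$. We use the inequality
$$1-e^{-x}\le\frac{1.3\,x}{1+x}\qquad(x>0).$$
To verify it, note that $(1+1/x)(1-e^{-x})$ is maximized at the unique positive root $x_0$ of $e^x=1+x+x^2$. This root exceeds $1.78$, so the maximum is $1+x_0/(1+x_0+x_0^2)<1.3$.

For $p<1$, put $x=Jp/(1-p)$, so that $(1-p)^J\ge e^{-x}$. With $\tau=\max(1,\alpha J)$,
$$1-(1-p)^J\le\frac{1.3\,Jp}{Jp+1-p}\le\frac{1.3\,\tau p}{p+\alpha(1-p)}\le\frac{1.3\,\tau}{1-\alpha}\cdot\frac p{p+\alpha}.$$
The final bound also holds at $p=1$. Multiply by $c(s)$ and sum over $s$. ∎

### A.6 The Calibrated Detector

**Proof of Claim 5.** Put $\epsilon^2=\sqrt k/(2n)\le1$, and let $P_0$ be the law of the counts in §4.3. Define a second law $P_1$ by drawing an independent uniform sign $z_i$ for each region. Given the signs, the counts are independent and $\{0,2\}$-valued, with mean $1+\epsilon z_i$ in region $i$.

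*The two laws are hard to distinguish.* Condition on the sampled locations, and let $r_i$ be the number of distinct sampled units in region $i$. Under $P_0$, the likelihood ratio of the labels in that region has second moment
$$\frac{(1+\epsilon^2)^{r_i}+(1-\epsilon^2)^{r_i}}2=\sum_j\binom{r_i}{2j}\epsilon^{4j}\le(1+\epsilon^4)^{\binom{r_i}2}.$$
The inequality holds because every set of $2j$ units is the union of a set of $j$ pairs, and different sets require different sets of pairs.

By Jensen's inequality, the Kullback–Leibler divergence is at most the logarithm of this second moment. Also $\mathbb E\sum_i\binom{r_i}2\le n^2/(2k)$. The divergence between the laws of the whole sample is therefore at most $\epsilon^4n^2/(2k)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

*The intervals must serve both laws.* Let $I$ be the interval reported for $S$. Under either law, given the signs, $F(S)$ has variance at most $m$. By Chebyshev's inequality, it lies within $\epsilon m/4$ of its conditional mean except with probability
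$$\frac{16}{\epsilon^2m}=\frac{32n}{m\sqrt k}\le\frac18 .$$
Validity with $\alpha\le1/8$ then has two consequences:

- Under $P_0$, with probability at least $3/4$, $I$ contains a point within $\epsilon m/4$ of $m$.
- Under $P_1$, with probability at least $3/4$, $I$ contains a point at distance at least $3\epsilon m/4$ from $m$.

The second event has probability at least $1/2$ under $P_0$. So under $P_0$ both events occur with probability at least $1/4$, and then $I$ has length at least $\epsilon m/2$. The expected length is at least
$$\frac{\epsilon m}8\ge\frac{m\,k^{1/4}}{12\sqrt n}.$$

*The audit.* Take $L_i=U_i=m$, $\sigma_i=1$ and $J=\lceil1/\alpha\rceil-1$, so that $r=1$. The audit is valid by Claim 4 and screens at most $Jm\le m/\alpha$ units. Under $P_0$, $\hat t$ is the largest absolute value among $J$ variables, each a sum of $m$ independent signs. The sub-Gaussian maximal inequality gives $\mathbb E\,\hat t\le\sqrt{2m\ln(2J)}$. Every interval has length $2\hat t$. ∎
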